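# A Short Deterministic Approximation Scheme for Length-Restricted Means under Dynamic Time Warping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ sequences of at most $m$ points in $\mathbb R^d$, we seek a sequence of at most $\ell$ points that minimizes the sum of its $p$-Dynamic Time Warping distances to them. For constant $d$ and $\ell$, Buchin, Driemel, van Greevenbroek, Psarros and Rohde gave a randomized $(1+\varepsilon)$-approximation algorithm whose running time is linear in $n$. We give a short proof of their theorem that needs no curve simplification, weak triangle inequality, volume estimate or sampling. The resulting algorithm is deterministic and faster, with running time $O(nm\,(m^{1/p}/\varepsilon)^{d\ell})$. We also give an elementary proof of their theorem on exact computation for squared distances.

## 1 Introduction

The $p$-Dynamic Time Warping distance ($p$-DTW) compares two point sequences by aligning them monotonically and taking the $p$-norm of the distances between aligned points. It goes back to speech recognition [14] and is widely used for data recorded at varying speeds. It violates the triangle inequality, so the usual arguments for metric medians do not apply to it directly.

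In this work, we consider the problem of summarizing a set of sequences by one sequence of bounded length, a *restricted mean*. Buchin, Driemel, van Greevenbroek, Psarros and Rohde [4] showed that this problem has an approximation scheme. We show that two immediate properties of DTW suffice to prove this. First, a warping involves every vertex of both sequences. Second, a warping stays valid when the vertices move.

### 1.1 Related Work

Means under DTW are commonly computed with the averaging heuristic of Petitjean, Ketterlin and Gançarski [13], which has no approximation guarantee. Without a length restriction the problem is NP-hard [3, 5]. Brill et al. [2] solve it for squared distances in time exponential in $n$.

The closest work is [4]. Its approximation scheme [4, Theorem 26] takes $\varepsilon\in(0,m^{1/p}]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, it returns a $(1+\varepsilon)$-approximate restricted $(p,1)$-mean in time

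$$
O\left(\left(m^4+nm\left(\frac{m^{1/p}}{\varepsilon}\right)^{d\ell}\frac{\log m}{p}\right)\log\frac1\delta\right). \tag{1}
$$

That proof estimates the optimal cost using random sampling, a dynamic program for simplification and a weak triangle inequality. It then tries a logarithmic number of scales, and discards oversized grids by means of an explicit volume bound. The same paper computes an optimal restricted $(2,2)$-mean in time $(nm)^{2^{O(d\ell)}}$ by cylindrical algebraic decomposition [4, Theorem 5].

Conradi, Kolbe, Psarros and Rohde [6] later obtained coresets and approximation algorithms for clustering under DTW, again using simplifications and relaxed triangle inequalities. Under the discrete Fréchet and Hausdorff distances, which satisfy the triangle inequality, searching a fine cover near a coarse solution is an established approach; see Buchin, Driemel and Struijs [3] and Nath and Taylor [12].

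### 1.2 Overview of Results

Our main result, Theorem 8, is a deterministic approximation scheme with running time $O(nm\,(m^{1/p}/\varepsilon)^{d\ell})$ for the whole range $\varepsilon\in(0,m^{1/p}]$. It implies [4, Theorem 26] and removes the term $m^4$ and both logarithmic factors from (1).

The proof has two steps, and both constructions take place on the real line. In Section 2.2, we compute at most $2d\ell$ numbers such that every coordinate of an optimal mean is close to one of them. In Section 2.3, we search arithmetic progressions around these numbers in a single loop that halves the error bound in each round. No scale has to be guessed: either the current solution already meets the new bound, or its cost determines the optimum up to a factor of two.

Independently of this, Section 2.1 treats exact computation, with hyperplanes in place of the algebraic decomposition. We do not revisit the constant-factor and clustering results of [4].

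Several ingredients are borrowed. The search over grid points, the rounding estimate in Lemma 4 and the averaging step in Lemma 6 all have counterparts in [4]. Lemma 5 is the farthest-first argument of Gonzalez [8]. The quantiles in Lemma 6 form a one-dimensional $\varepsilon$-net, and [4] uses such nets in higher dimension to derandomize a different algorithm. Narrowing down an optimum through cheap coarse runs is familiar from other approximation schemes, for example [10]. Our contribution is to combine these ideas so that the DTW-specific machinery is no longer needed.

### 1.3 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. For a set $X$, let $X^{\le m}$ be the set of nonempty sequences of at most $m$ elements of $X$. The elements of a sequence are its *vertices*. Throughout, $d,\ell\in\mathbb N$ and $p\in[1,\infty)$ are constants, and $m\ge2$.

**Definition 1.** A *warping* between $\sigma=(\sigma_1,\dots,\sigma_a)$ and $\tau=(\tau_1,\dots,\tau_b)$ is a sequence of index pairs that leads from $(1,1)$ to $(a,b)$ by steps in $\{(0,1),(1,0),(1,1)\}$. The $p$-DTW distance is

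$$
\mathrm{dtw}_p(\sigma,\tau)=\min_W\Big(\sum_{(i,j)\in W}\|\sigma_i-\tau_j\|^p\Big)^{1/p},
$$

where $W$ ranges over all warpings.

A warping has at most $a+b$ pairs, and every vertex of either sequence occurs in at least one of them. The standard dynamic program evaluates $\mathrm{dtw}_p$ in time $O(ab)$. As in [4], operations on real numbers, including distances, powers and roots, have unit cost.

**Definition 2.** Let $T=\{\tau_1,\dots,\tau_n\}\subset(\mathbb R^d)^{\le m}$ and $q\ge1$. An optimal *restricted $(p,q)$-mean* of $T$ is a sequence $x\in(\mathbb R^d)^{\le\ell}$ that minimizes

$$
\mathrm{cost}_p^q(T,x)=\sum_{i=1}^n\mathrm{dtw}_p(\tau_i,x)^q .
$$

A sequence in $(\mathbb R^d)^{\le\ell}$ is *$\alpha$-approximate* if its cost is at most $\alpha$ times this minimum.

The minimum exists because, for each length, the cost is continuous and tends to infinity with the norm of $x$. Our proofs apply unchanged if means of length one are excluded.

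## 2 Computing Restricted Means

We first state the result on exact computation and then develop the approximation scheme.

### 2.1 Exact Computation for Squared Distances

**Theorem 3.** *Given a set $T\subset(\mathbb Q^d)^{\le m}$ of $n$ sequences, an optimal restricted $(2,2)$-mean can be computed with $(nm)^{O(d\ell^2)}$ arithmetic operations on rationals of polynomial bit length.*

This bound lies within the bound $(nm)^{2^{O(d\ell)}}$ of [4, Theorem 5]. As in [4], we enumerate the tuples of warpings that can be optimal simultaneously. The simplification is to treat the squared norms of the unknown vertices as additional variables, which makes every comparison of two warpings linear. The proof is in Appendix A.

### 2.2 Locating the Coordinates of an Optimal Mean

For the rest of Section 2, fix an optimal restricted $(p,1)$-mean $c$ of $T$ and put

$$
f(x)=\frac1n\,\mathrm{cost}_p^1(T,x),\qquad r=f(c),\qquad L=\sqrt d\,(m+\ell)^{1/p}.
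$$

Note that $L=O(m^{1/p})$.

For a sequence $x$, let $Z(x)\subset\mathbb R$ be the set of all coordinates of all its vertices. In particular, $|Z(c)|\le d\ell$. For $Y,Z\subset\mathbb R$, we say that $Y$ is a *$\gamma$-cover* of $Z$ if every element of $Z$ is within distance $\gamma$ of an element of $Y$.

For a finite nonempty set $Y\subset\mathbb R$, let $\mathrm{Best}(Y)$ be a sequence that minimizes $f$ over $(Y^d)^{\le\ell}$. Exhaustive search finds it in time $O(nm\,|Y|^{d\ell})$. A good cover of $Z(c)$ yields a good solution.

**Lemma 4.** *If $Y$ is a $\gamma$-cover of $Z(c)$, then $f(\mathrm{Best}(Y))\le r+L\gamma$.*

*Proof.* Round each coordinate of $c$ to a nearest element of $Y$, obtaining $c'\in(Y^d)^{\le\ell}$. Each vertex moves by at most $\sqrt d\,\gamma$. An optimal warping between $\tau_i$ and $c$ is also a warping between $\tau_i$ and $c'$, and it has at most $m+\ell$ pairs. By Minkowski's inequality,

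$$
\mathrm{dtw}_p(\tau_i,c')\le\mathrm{dtw}_p(\tau_i,c)+(m+\ell)^{1/p}\sqrt d\,\gamma .
$$

Averaging over $i$ gives $f(c')\le r+L\gamma$. ∎

Each input sequence provides a small cover, whose quality depends on its distance to $c$.

**Lemma 5.** *From $\tau\in T$, one can compute in time $O(m)$ a list $A(\tau)$ of $k=d\ell$ numbers that is a $3\,\mathrm{dtw}_p(\tau,c)$-cover of $Z(c)$.*

*Proof.* Choose any $a_1\in Z(\tau)$. For $j=2,\dots,k+1$, let $a_j$ be an element of $Z(\tau)$ farthest from $\{a_1,\dots,a_{j-1}\}$, with repetitions allowed. Put $A(\tau)=(a_1,\dots,a_k)$.

Let $\rho=\mathrm{dtw}_p(\tau,c)$. An optimal warping pairs every vertex of either sequence with a vertex of the other at distance at most $\rho$. Hence $Z(\tau)$ and $Z(c)$ are $\rho$-covers of each other.

Since $|Z(c)|\le k$, there are $i<j\le k+1$ such that $a_i$ and $a_j$ are within $\rho$ of the same element of $Z(c)$. Then $|a_i-a_j|\le2\rho$. As $a_j$ was a farthest element, $\{a_1,\dots,a_{j-1}\}$ is a $2\rho$-cover of $Z(\tau)$, and therefore a $3\rho$-cover of $Z(c)$. ∎

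We do not know which input sequences are close to $c$, but at least half of them are. Taking quantiles exploits this.

**Lemma 6.** *In time $O(nm)$, one can compute a $6r$-cover $Q$ of $Z(c)$ with $|Q|\le2d\ell$.*

*Proof.* Let $h=\lceil n/2\rceil$. Concatenate $A(\tau_1),\dots,A(\tau_n)$ into one list of $nd\ell$ entries, and let $Q$ consist of the entries of ranks $h,2h,3h,\dots$ in sorted order. There are at most $2d\ell$ such ranks. An entry of given rank can be found deterministically in time linear in the length of the list [1].

The distances $\mathrm{dtw}_p(\tau_i,c)$ have average $r$, so at least $h$ of them are at most $2r$. By Lemma 5, for every $z\in Z(c)$ the interval $[z-6r,z+6r]$ thus contains at least $h$ entries of the list. The entries in an interval occupy consecutive ranks, so one of these ranks is a multiple of $h$. ∎

### 2.3 Approximation Scheme

#### 2.3.1 Algorithm

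We start from $\mathrm{Best}(Q)$. In each round, we double the resolution $N$ and search an arithmetic progression of $2N+1$ terms around each element of $Q$. The cost of the current solution determines the width of the progressions.

> **Algorithm 1.** Restricted $(p,1)$-mean, given $T$ and $\varepsilon$
>
> 1. Compute $Q$ by Lemma 6.
> 2. $N\gets1$, $\;x\gets\mathrm{Best}(Q)$
> 3. **while** $6L/N>\varepsilon$ **do**
> 4. &emsp; $N\gets2N$, $\;\eta\gets6L/N$, $\;s\gets f(x)/(1+\eta)$
> 5. &emsp; $Y\gets\{\,y+6sj/N \mid y\in Q,\ j\in\{-N,\dots,N\}\,\}$
> 6. &emsp; $x\gets$ the cheaper of $x$ and $\mathrm{Best}(Y)$
> 7. **return** $x$

#### 2.3.2 Analysis

Correctness rests on one invariant.

**Lemma 7.** *Whenever the condition in line 3 is tested, $f(x)\le(1+6L/N)\,r$.*

*Proof.* For $N=1$, this follows from Lemmas 4 and 6.

Consider a round after line 4 has been executed. By induction, $f(x)\le(1+2\eta)r$, and hence $s\le2r$. We must show that $f(x)\le(1+\eta)r$ at the end of the round.

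If $s\le r$, then $f(x)=(1+\eta)s\le(1+\eta)r$ holds already, and line 6 does not increase $f(x)$.

If $s>r$, then by Lemma 6 every element of $Z(c)$ lies in an interval $[y-6s,y+6s]$ with $y\in Q$. The set $Y$ subdivides this interval into steps of length $6s/N$, so it is a $(3s/N)$-cover of $Z(c)$. Lemma 4 and $s\le2r$ give

$$
f(\mathrm{Best}(Y))\le r+\frac{3Ls}{N}\le r+\frac{6Lr}{N}=(1+\eta)r. \qquad ∎
$$

**Theorem 8.** *Given a set $T\subset(\mathbb R^d)^{\le m}$ of $n$ sequences, $p\in[1,\infty)$ and $\varepsilon\in(0,m^{1/p}]$, Algorithm 1 deterministically returns a $(1+\varepsilon)$-approximate restricted $(p,1)$-mean of $T$ in time*

$$
O\left(nm\left(\frac{m^{1/p}}{\varepsilon}\right)^{d\ell}\right).
$$

*Proof.* On termination, $6L/N\le\varepsilon$, so $f(x)\le(1+\varepsilon)r$ by Lemma 7.

Lines 1 and 2 take time $O(nm)$, which is within the bound because $\varepsilon\le m^{1/p}$. A round with resolution $N$ has $|Y|\le2d\ell(2N+1)$ and takes time $O(nm\,N^{d\ell})$. The resolution doubles in each round and, by the loop condition, stays below $12L/\varepsilon=O(m^{1/p}/\varepsilon)$. The times of the rounds are thus bounded by a geometric series with the claimed sum. ∎

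## 3 Conclusions

We have obtained the approximation scheme of [4] from one rounding estimate, a constant-size set of reference coordinates and a loop that halves the error. Only Lemma 4 introduces the factor $m^{1/p}$, by allowing every pair of a warping to suffer the largest possible rounding error. It would be interesting to know whether a comparably short argument gives running time $O(nm)$ for fixed $\varepsilon$, $d$ and $\ell$.

## A Appendix: Proof for Section 2.1

The argument amounts to listing the vertices of a Minkowski sum [9], in the spirit of the exact $k$-means algorithm of Inaba, Katoh and Imai [11]. We need a weak form of a standard fact on hyperplane arrangements [7], which we prove for completeness. Given finitely many nonzero linear forms, a *cell* is a nonempty set obtained by prescribing a strict sign for each form.

**Lemma 9.** *Fix $D$. Given $M$ nonzero rational linear forms on $\mathbb R^D$, one can compute at most $(2M+1)^D$ rational points such that each point lies in a cell and each cell contains one of the points. This takes $O((2M+1)^{D+1})$ operations on rationals of polynomial bit length.*

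*Proof.* We use induction on $D$. If there are no forms, as is the case for $D=0$, return the origin.

Otherwise, for the kernel $H$ of each form, choose a rational basis and a rational normal vector $u$. Recurse inside $H$ on the forms that do not vanish identically on $H$. For each point $y$ obtained, return $y+\lambda u$ and $y-\lambda u$. Here $\lambda$ is the minimum of $|g(y)|/(1+|g(u)|)$ over these forms $g$, or $1$ if there are none.

These forms have the same signs at $y\pm\lambda u$ as at $y$. All other forms are nonzero multiples of $\langle u,\cdot\rangle$. Thus both points lie in cells.

The closure of any cell $C$ has a facet, which spans some kernel $H$. At a generic point of this facet, all forms that do not vanish identically on $H$ have the same signs as on $C$. The recursion in $H$ finds a point $y$ with these signs, and then one of $y\pm\lambda u$ lies in $C$.

Each level of the recursion multiplies the number of points by at most $2M$ and spends $O(M)$ operations per point. The depth is at most the constant $D$, which gives the stated bounds. ∎

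*Proof of Theorem 3.* We treat each length $\ell'\in[\ell]$ in turn and return the cheapest candidate found. Put $D=(d+1)\ell'+1$, and for $x\in(\mathbb R^d)^{\ell'}$ let

$$
\varphi(x)=\big(\|x_1\|^2,\,-2x_1,\ \dots,\ \|x_{\ell'}\|^2,\,-2x_{\ell'},\ 1\big)\in\mathbb R^D .
$$

Consider a warping between $x$ and $\tau_i$. Let $w_j\ge1$ be the number of vertices of $\tau_i$ paired with $x_j$, and let $s_j\in\mathbb Q^d$ be their sum. Let $t$ be the sum, over all pairs, of the squared norm of the vertex from $\tau_i$. The sum of squared distances along this warping equals $\langle\varphi(x),v\rangle$, where $v=(w_1,s_1,\dots,w_{\ell'},s_{\ell'},t)$ does not depend on $x$.

Let $V_i$ be the set of all these vectors $v$. A warping is determined by the first and last partner of each $x_j$, so $|V_i|\le m^{2\ell}$. We have

$$
\mathrm{cost}_2^2(T,x)=\sum_{i=1}^n\min_{v\in V_i}\langle\varphi(x),v\rangle .
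$$

Apply Lemma 9 to the at most $nm^{4\ell}$ forms $\langle\cdot,v-v'\rangle$ with distinct $v,v'\in V_i$ and $i\in[n]$. For each point $y$ obtained, let $v_i$ be the unique minimizer of $\langle y,\cdot\rangle$ over $V_i$. Write $\bar v=\sum_iv_i=(\bar w_1,\bar s_1,\dots,\bar w_{\ell'},\bar s_{\ell'},\bar t)$, and take as candidate

$$
x^y=(\bar s_1/\bar w_1,\dots,\bar s_{\ell'}/\bar w_{\ell'}).
$$

This sequence minimizes $\langle\varphi(x),\bar v\rangle=\sum_j\big(\bar w_j\|x_j\|^2-2\langle x_j,\bar s_j\rangle\big)+\bar t$ over all $x$.

Now let $c$ be an optimal restricted $(2,2)$-mean, and let $\ell'$ be its length. The point $\varphi(c)$ lies in the closure of some cell. Let $y$ be a computed point in that cell. Each $v_i$ is the minimizer throughout the cell, so by continuity it also minimizes $\langle\varphi(c),\cdot\rangle$ over $V_i$. Therefore

$$
\mathrm{cost}_2^2(T,x^y)\le\langle\varphi(x^y),\bar v\rangle\le\langle\varphi(c),\bar v\rangle=\mathrm{cost}_2^2(T,c),
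$$

and $x^y$ is optimal. Computing and evaluating all candidates takes $(nm^{4\ell})^{O(d\ell)}=(nm)^{O(d\ell^2)}$ operations on rationals of polynomial bit length. ∎
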